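# How Small Can a Skeleton Be? Memory Bounds for Online Clustering of Connected, Separated Shapes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the memory needed to cluster an i.i.d. stream into arbitrary-shaped clusters, in a version of the model of Choromanski, Kumar and Liu. There are at most $k$ connected cores in $\mathbb R^D$, $D\ge2$, at pairwise distance greater than 1, covered by $s$ balls of radius $r\le1/4$. Put $L=sr$ and $d=\min(D,\log L)$. For large $L$ and $2\le k\le\min(2^D,\sqrt L)$, every algorithm that eventually clusters $L$ consecutive points without error needs
$$\Omega\Big(L\sqrt{d\,(\log k+rd)}\Big)$$
bits, however long it reads the stream. We give an online algorithm that matches this bound and converges after $\Gamma^{-1}\,\mathrm{polylog}\,L$ points, where $\Gamma$ is a lower bound on the core mass of each ball. The algorithm requires $r$ below an absolute constant, polynomially bounded parameters and outlier mass at most $\Gamma/4$. It is not charged for randomness or computation. In this setting, two curves of total length $L$ in high dimension cost $\Theta(L\sqrt{\log L})$ bits.

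## 1 Introduction

An online clustering algorithm has to label each new point using only a summary of the past. A spherical cluster can be summarized by its center, but a cluster of arbitrary shape needs a summary that grows with the shape. Choromanski, Kumar and Liu (2015) proposed *skeleton sets*, which are weighted random samples of the clusters. Consider two balanced clusters covered by $s$ balls of comparable mass. Their guarantees ask for at least order $s^2\log s$ skeleton points, and give convergence after order $s^2\log s$ further points. In this paper we ask how small a summary of any kind can be.

The answer depends on the feature that defines these clusters: they are connected. Neighboring balls carry the same label and can share the cost of their description. We show that, under the assumptions listed in the abstract, the optimal memory has order
$$M^*=L\sqrt{d\kappa},\qquad L=sr,\quad d=\min(D,\log L),\quad \kappa=\log k+rd. \tag{1}$$
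Here $L$ plays the role of the total length of the cores and $r$ that of their thickness. For $D\ge\log L$ the formula has two regimes.

| Thickness | Order of $M^*$ |
|---|---|
| $r\le \log k/\log L$ | $L\sqrt{\log L\,\log k}$ |
| $r\ge \log k/\log L$ | $L\sqrt r\,\log L=s\,r^{3/2}\log L$ |

The square roots come from a balance. Our algorithm stores a piece of a core of length $\ell$ in $O(\log k+rd+\ell^2d)$ bits. There are about $L/\ell$ pieces, so the best choice is $\ell^2\approx\kappa/d$. The lower bound shows that cores built from random walks with this step length admit no cheaper representation.

The lower bound includes the radius $r=1/4$ used by Choromanski et al., where it equals $\Omega(s\min(D,\log s))$. The matching algorithm is proved only for $r$ below a smaller absolute constant.

### 1.1 Related work

Density-based stream clustering methods such as DenStream (Cao et al., 2006) store representative points. Mo, Song and Ding (2024) give a streaming approximate DBSCAN with memory guarantees for inliers of low doubling dimension. These works do not bound the size of an arbitrary summary from below.

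Indyk and Wagner (2018) sketch $n$ points for constant-factor nearest neighbor search with a leading term of $O(n\log n)$ bits. Applied offline to a net of the cores, this gives a leading term of $O(L\log L)$. Their lower bound concerns identifying the neighbor, which is a harder task than identifying its cluster.

Several lower bounds concern labels attached to isolated points, balls or subpopulations. They include cell-probe bounds from expansion (Panigrahy et al., 2010), memorization bounds for learning from few examples (Brown et al., 2021; Feldman et al., 2025), and bounds for robust memorization by neural networks (Kim et al., 2025). They do not address how connected pieces share their cost.

We use several known ideas. Ball carving (Charikar et al., 1998) cuts a curve in $\mathbb R^d$ into $O(\sqrt d)$ parts per unit length. Storing the labels of those parts in a retrieval structure (Chazelle et al., 2004) gives an offline baseline of $O(L\sqrt d\log k)$ bits for curves. Minimizers play a similar role for strings (Pibiri et al., 2023). Our algorithm improves the dependence on $k$, handles thickness optimally, and works from an unlabeled stream. It finds components with landmarks, following Broder et al. (1994). Our lower bound combines the square-root test function of Donsker and Varadhan (1975) with the Davies–Gaffney inequality and a VC bound for polynomials.

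## 2 Clustering Framework

We write $\log$ for the base 2 logarithm and scale the separation between cores to 1.

**Definition 2.1.** An *instance* with parameters $(D,k,s,r,\Gamma)$, where $r\le1/4$, consists of a distribution on $\mathbb R^D$ and at most $k$ compact connected *cores* such that:

1. distinct cores are at distance greater than 1;
2. the cores are covered by at most $s$ closed balls of radius $r$, and a sample is a core point in any given ball with probability at least $\Gamma$;
3. *outliers*, the points outside all cores, have total probability at most $\Gamma/4$.

Compared with Choromanski et al., we state connectedness explicitly and define $s$ and $\Gamma$ over all cores together. Curves of length at least 1 each and total length $\Theta(L)$, sampled by arc length, form an instance with $r=1/\log L$ and $\Gamma=\Theta(1/s)$.

An algorithm knows the parameters, reads i.i.d. samples, and outputs an integer id for each sample on arrival. Its *memory* is the largest number of bits kept between samples. Computation, a clock and a read-only random string are free. It *converges by time $m$ with horizon $n$* if the following holds with probability at least $0.9$: two core points arriving at times $m+1,\dots,m+n$ get the same id exactly when they lie in the same core.

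### 2.1 Hashed Skeleton Algorithm

Fix a constant $a\ge1$. Assume that $s,1/\Gamma,n\le L^a$ and that the distribution is supported in $B(0,L^a)$. Let $C_1,\ell_0$ be the constants of Lemma 3.1, and assume $r\le r_0:=\ell_0^2/80$.

**Projection.** Every point is first mapped by a linear map $\Pi$ to $\mathbb R^p$, where $\max(d,\ell_0^{-2})\le p=O(d)$. We need
$$10\|x-y\|\le\|\Pi x-\Pi y\|\le20\|x-y\| \tag{2}$$
on the first $m+n$ samples, the centers of the covering balls, and the origin. If $D\le\log L$, we rescale and pad with zeros. Otherwise we use a scaled Johnson–Lindenstrauss map. We identify points with their images and set
$$\ell^2=\min(\ell_0^2,\,80\kappa/d),\qquad \tau=C_1\ell^2,\qquad K=p\ell^2,\qquad N=\lceil100L/\ell\rceil .$$

**Sites.** The random string provides i.i.d. uniform *sites* $z_1,z_2,\dots$ in $B(0,20L^a+30)\subset\mathbb R^p$. A site is named by its index. For $j=0,\dots,4$, let $\mathcal N_j(x)$ be the set of sites that lie within $1+j\tau$ of $x$ and come no later than the first site within $1-j\tau$ of $x$. Thus $\mathcal N_0(x)$ consists of one site $z(x)$, the first within distance 1. The triangle inequality gives
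$$\|x-y\|\le\tau\ \Longrightarrow\ \mathcal N_j(x)\subseteq\mathcal N_{j+1}(y). \tag{3}$$

Each site $z$ has three independent random attributes:

- a uniform *fingerprint* $h(z)\in[F]$, where $F=\lceil10^4Ne^{34C_1K}\rceil$;
- a uniform *group* in $[G]$, where $G=\lceil\log^2L\rceil$;
- a flag that makes it a *landmark* with probability $1/G$.

**Rounds.** The stream is read in rounds of $m_0=\lceil C\ln L/\Gamma\rceil$ fresh points, with $C=C(a)$ large. Put $w=\Gamma m_0/2$.

**Retrieval tables.** To store values in $[k]$ for $j$ sites, we scan a fresh sequence of random functions from sites to $[k]$. We keep the index of the first one that is correct on those $j$ sites. The index is at most $\lceil L\rceil k^j$ except with probability $e^{-L}$, so the table takes $O(j\log k+\log L)$ bits. Its answers on other sites are arbitrary.

The algorithm runs the following three subprocedures in order. It aborts if it exceeds the memory or the number of rounds allowed in the analysis.

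#### 2.1.1 Subprocedure *Mark*

Keep a set $H\subseteq[F]$, initially empty, and call a site $z$ *marked* if $h(z)\in H$. For each point $x$ of the first round, insert $h(z(x))$ into $H$ unless $\mathcal N_1(x)$ already contains a marked site.

#### 2.1.2 Subprocedure *Freeze*

Use one round for each group $g$. List the marked sites of group $g$ that lie in $\mathcal N_4(x)$ for some point $x$ of the round. Let $S_g$ consist of those that lie in $\mathcal N_2(x)$ for more than $w$ points of the round. Store the indicator of $S_g$ on the list in a binary retrieval table, and discard the list.

The *skeleton* is $S=\bigcup_gS_g$. It is never stored explicitly as a whole. A point $y$ *reports* a site $z$ if $z\in\mathcal N_3(y)$, $z$ is marked, and the table of its group answers yes. To *load* group $g$, read one round and keep the sites of that group reported more than $w$ times. We will show that this returns exactly $S_g$.

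#### 2.1.3 Subprocedure *Merge*

Two sites of $S$ are adjacent if their distance is at most 3. A *search* from $z\in S$ starts with $\{z\}$ and repeatedly adds the least-indexed new neighbor of the current set. It stops at size $t=\lceil3G\ln L\rceil$, or earlier if the component is exhausted. The *root* of $z$ is the first landmark found, or the least-indexed site found if there is no landmark.

Searches run in batches of $\lceil N/(Gt)\rceil$. One step of a batch is performed by loading all the groups in turn. For each pair of groups, equal pairs included, compute the roots of their sites and merge the classes of the roots of adjacent sites. Only the roots and their partition are retained from one pair to the next.

Finally, number the classes. For each group, recompute the roots and store the class numbers of its sites in a retrieval table. Every later point receives the number of the first site it reports, or an arbitrary id if it reports none.

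## 3 Theoretical analysis

Both results use the notation (1) and assume
$$D\ge2,\qquad 2\le k\le\min(2^D,\sqrt L),\qquad L\text{ sufficiently large}. \tag{4}$$
In particular $1\le\kappa\le2d$.

**Theorem 3.1.** *There is an absolute constant $c>0$ with the following property. Assume (4), $r\le1/4$ and $\Gamma\le1/(3s)$, and let $m$ be arbitrary. Suppose that an algorithm converges by time $m$ with horizon $\lceil L\rceil$ on every outlier-free instance supported in $B(0,L)$. Then its memory is at least $cM^*$.*

*The same bound holds for a sketch computed with full knowledge of the instance, if with probability $0.9$ it yields a classifier whose error, up to renaming ids, is at most $c/\sqrt L$. When $rd\le\log k$, this remains true with error $c$.*

So neither labeled data nor a longer stream can reduce the memory. For thin cores, allowing a small constant fraction of mistakes does not help either.

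**Theorem 3.2.** *Fix $a\ge1$. Assume (4), $r\le r_0$ and $s,1/\Gamma,n\le L^a$. On every instance supported in $B(0,L^a)$, the algorithm of Section 2.1 uses $O(M^*)$ bits and converges by time $m=O(\Gamma^{-1}\log^{13}L)$ with horizon $n$. If $D\le\log L$, the horizon can be infinite. The implied constants depend only on $a$.*

Wherever both theorems apply, the optimal memory is $\Theta(M^*)$, and it is compatible with convergence time nearly linear in $1/\Gamma$. The proofs are in the Appendix. We first prove the geometric fact that lets one site serve a whole piece of a core.

### 3.1 Piece Lemma

An *$\ell$-piece* is a set $Q\subset\mathbb R^p$ whose points all lie within $\ell^2$ of the vertices of a polygonal path of length at most $\ell$. Call $Q$ *coherent* if $z(x)\in\mathcal N_1(y)$ for all $x,y\in Q$. Put $U_Q=\bigcup_{x\in Q}\mathcal N_4(x)$.

**Lemma 3.1.** *There are absolute constants $C_1\ge8$ and $\ell_0\le1/20$, with $C_1\ell_0^2\le1/10$, such that the following holds. Let $\ell\le\ell_0$, $K=p\ell^2\ge1$ and $\tau=C_1\ell^2$. Let $Q$ be a finite $\ell$-piece whose path is at distance at least 2 from the complement of the region in which sites are drawn. Then*
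$$\mathbb E|U_Q|\le e^{17C_1K},\qquad \mathbb E\big[|U_Q|\,\mathbf 1\{Q\text{ is not coherent}\}\big]\le1 .$$

*Proof.* Put the first vertex at the origin. For a unit vector $\theta$, let $\phi(\theta)=\sum_v|\langle\theta,v\rangle|$, summed over the edge vectors $v$ of the path. For uniform $\theta$ and $\lambda\ge0$, convexity and the standard bound $\mathbb Ee^{\lambda\theta_1}\le e^{\lambda^2/(2p)}$ give
$$\mathbb Ee^{\lambda p\phi(\theta)}\le\mathbb Ee^{\lambda p\ell|\theta_1|}\le2e^{\lambda^2K/2}. \tag{5}$$

Write $z=\varrho\theta$ with $\varrho=\|z\|$. The distance from $z$ to any vertex lies between $\varrho-\phi(\theta)$ and $\sqrt{(\varrho+\phi(\theta))^2+\ell^2}$. Hence for $\varrho\ge1/2$ and $x\in Q$,
$$\big|\,\|z-x\|-\varrho\,\big|\le\phi(\theta)+2\ell^2. \tag{6}$$
If $\varrho<1/2$, then $z$ is within $0.6\le1-4\tau$ of every point of $Q$.

Call $z$ *bad* if $\phi(\theta)>\tau/4$. Otherwise the right side of (6) is at most $\tau/2$. So for $z$ not bad and $x,y\in Q$,
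$$\|z-x\|\le1\Rightarrow\|z-y\|\le1+\tau,\qquad \|z-y\|\le1-\tau\Rightarrow\|z-x\|\le1. \tag{7}$$

Let $V=\{\varrho\theta:\varrho\le1+5\tau+\phi(\theta)\}$. Let $V_1$ be its bad part, and let $V_0$ be the set of points that are not bad and have $\varrho\le1-5\tau$. Then $V$ contains every point within $1+4\tau$ of $Q$, and every point of $V_0$ is within $1-4\tau$ of all of $Q$.

Consider the sites that fall in $V$, up to and including the first one in $V_0$. Let $Z$ be their number. They include $U_Q$. If none of them is bad, then $Q$ is coherent. Indeed, by (7), $z(x)$ is within $1+\tau$ of $y$, and the first site within $1-\tau$ of $y$ cannot precede $z(x)$.

Normalize the volume of the unit ball to 1. Use polar coordinates and (5) with $\lambda=1$ and with $\lambda=C_1/4$. For large $C_1$,
$$|V|\le e^{5C_1K}\,\mathbb Ee^{p\phi}\le e^{6C_1K},$$
$$|V_1|\le2\exp\Big(5C_1K-\big(\tfrac{C_1}4-1\big)\tfrac{C_1K}4+\tfrac{C_1^2K}{32}\Big)\le e^{-C_1^2K/40},$$
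$$|V_0|\ge(1-5\tau)^p-|V_1|\ge e^{-11C_1K}.$$

The variable $Z$ is geometric with mean $|V|/|V_0|\le e^{17C_1K}$, which proves the first bound. Also $\mathbb EZ^2\le2e^{34C_1K}$. One of the $Z$ sites is bad with probability at most $|V_1|/|V_0|$. By Cauchy–Schwarz, the square of the second expectation is at most $2e^{45C_1K-C_1^2K/40}$. This is at most 1 for large $C_1$. ∎

## 4 Conclusions

We have determined the memory needed to cluster connected, separated shapes up to a constant factor, under the assumptions of Theorems 3.1 and 3.2. It is linear in the length of the cores, but grows only with the square root of their thickness and of the label length $\log k$.

The algorithm serves to show that the lower bound is tight, and we make no claim about its running time. It remains open to attain the same memory with fast updates, to extend the upper bound to $r_0<r\le1/4$, and to handle drifting clusters.

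## 5 Appendix

### 5.1 Proof of Theorem 3.1

We construct a random instance and an event $\mathcal G$ of probability at least $0.9$. For any fixed classifier, the probability that $\mathcal G$ holds and the classifier is accurate will be $e^{-\Omega(M^*)}$. A union bound over memory states then finishes the proof. Steps 1–5 assume $d\ge d_0$ for a large absolute constant $d_0$, and Step 6 treats smaller $d$.

**Step 1: the instance.** Put $p=\lfloor d/2\rfloor$. Fix an absolute constant $\beta>0$ so small that the polynomials of degree at most $\beta p$ on $\mathbb R^p$ form a space of dimension $R\le e^{p/40}$. With $c_0$ a small constant, set
$$q=\min(k,\lfloor e^{p/40}\rfloor),\qquad n_0=\lceil e^{p/10}\rceil,\qquad J=\lfloor c_0L/n_0\rfloor,\qquad n_1=Jn_0,$$
$$u=\frac{10\kappa}{\beta p},\qquad T=\big\lceil\sqrt{d/\kappa}\,\big\rceil .$$
Since $n_0=O(L^{0.1})$, we have $n_1\ge c_0L/2$. Thus $n_1T\kappa=\Omega(M^*)$.

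Let $\mathcal X=[J]\times\mathbb R^p$, and call the first coordinate the *block*. Let $\mu$ be the product of the uniform and standard Gaussian measures. Norms of functions are taken in $L^2(\mu)$. Let $P$ be the Ornstein–Uhlenbeck kernel that keeps the block and moves $x$ to $e^{-u}x+\sqrt{1-e^{-2u}}\,\xi$, where $\xi$ is standard Gaussian. We use two standard facts.

- $P$ is reversible, and multiplies Hermite polynomials of degree $j$ by $e^{-uj}$.
- (Davies–Gaffney; see Grigor'yan, 2009, Chapter 12.) If measurable sets $E,E'$ are at distance at least $\varrho$ in every block, then $\|\mathbf 1_EP(\mathbf 1_{E'}g)\|\le e^{-\varrho^2/(4u)}\|g\|$.

In each block draw $n_0$ independent stationary $P$-walks with $T$ steps. Give walk $i$ an independent uniform label $b_i\in[q]$. A walk is *regular* if its vertices have norm at most $2\sqrt p$ and its steps have length at most $2\sqrt{2up}$. It is *kept* if it is regular and its polygonal path is farther than $3\sqrt p/8$ from that of every other regular walk in its block.

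To estimate the chance of being kept, place 33 equally spaced points on each segment. Every point of a regular path is within $\sqrt p/16$ of one of them. The difference of two such points on independent walks is a centered isotropic Gaussian with coordinate variance at least 1. By the chi-square tail bound, its norm is at most $\sqrt p/2$ with probability at most $e^{-0.3p}$. So a walk is dropped with probability at most
$$(2T+1)e^{-p/2}+n_0(33T)^2e^{-0.3p}. \tag{8}$$
This tends to 0 as $d\to\infty$, because $T\le\sqrt d+1$.

We build the cores in $\mathbb R^p\times\mathbb R^p\subseteq\mathbb R^D$. Embed $\mathcal X$ in the first factor by $\iota(j,x)=4x/\sqrt p+20je_1$. In the second factor choose $y_1,\dots,y_q$ of norm 2 with pairwise angles at least $60^\circ$. A greedy choice works, since a $60^\circ$ cap has measure at most $e^{-p/8}$. Core $b$ is the union of:

- the segment from $(0,y_b)$ to $(20Je_1,y_b)$;
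- the embedded paths of the kept walks with label $b$;
- for each such path, with first vertex $(v,0)$ and block $j$, the connector $(v,0)\to(v,y_b)\to(20je_1,y_b)$.

In the *thin case* $rd\le\log k$, this completes the core. The *test point* of $x\in\mathcal X$ is then $(\iota(x),0)$. In the *thick case* $rd>\log k$, the test point of $x$ is uniform in $B(\iota(x),r)\times\{0\}$, and we add this ball to the core for every vertex $x$ of its walks.

Each core is connected. To check separation, take points of cores $b\ne b'$. Their second components lie on the segments $[0,y_b]$ and $[0,y_{b'}]$. If either one is at the far end of its segment, the distance is at least $\sqrt3$. Otherwise the first components are within $r$ of two different kept paths, and the distance exceeds $3/2-2r\ge1$.

Each embedded kept path has length at most $8T\sqrt{2u}=O(1)$. It has $T+1=O(1/r)$ vertices, since $\kappa\ge rd$. Each connector has length at most 10, and the $q$ long segments have total length at most $20n_1$. Hence $O(n_1/r)$ balls of radius $r$ centered on the cores cover them. For small $c_0$ this is at most $s$, and the cores lie in $B(0,L)$.

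The data distribution is an equal mixture of a uniformly chosen center of a covering ball, a uniformly chosen point $(0,y_b)$, and the test point of a uniformly chosen vertex of a kept walk. The last part is omitted if no walk is kept. This is an outlier-free instance for every $\Gamma\le1/(3s)$.

**Step 2: polynomials cannot predict the labels.** Call a function on $\mathcal X$ *low-degree* if it is a polynomial of degree at most $\beta p$ in each block. Let $\pi=(\pi_1,\dots,\pi_q)$ be a tuple of such functions. Choose uniformly a walk $i$, one of its steps, an endpoint $x$ of that step, and a label $b'\ne b_i$. The *score* of $\pi$ is the probability that $\pi_{b_i}(x)>\pi_{b'}(x)$.

Condition on the walks. For fixed $\pi$, the score is an average of $n_1$ independent $[0,1]$-valued variables, each with mean at most $1/2$. By Hoeffding's inequality it exceeds $0.6$ with probability at most $e^{-0.02n_1}$.

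Within a block, the comparisons between two entries of $\pi$ at a vertex form at most $n_0(T+1)q^2$ homogeneous linear inequalities in $qR$ coefficients. By Sauer's lemma, the number of possible outcomes over all blocks is at most
$$\big(n_0(T+1)q^2+1\big)^{qRJ}\le\exp\big(O(p)\,e^{p/20}J\big)\le e^{0.01n_1}.$$
So every score is at most $0.6$, except with probability $e^{-0.01n_1}$.

Let $\zeta\le1/50$ be an absolute constant, fixed at the end of Step 4. Let $\mathcal G$ be the event that every score is at most $0.6$ and at most $\zeta n_1$ walks are dropped. By (8) and Markov's inequality, $\mathbb P(\mathcal G)\ge0.9$ once $d_0$ is large in terms of $\zeta$.

**Step 3: an accurate classifier confines the walks.** Fix a measurable $f:\mathbb R^D\to[q]$. Let $\mathrm{err}(f)$ be the probability that it mislabels a sample of the instance. Put $\omega=1/2$ in the thin case and $\omega=2^{-p-1}$ in the thick case, and let $\delta=\zeta\omega/3$. Then $\delta\ge\zeta/(6\sqrt L)$, and $\delta$ is a constant in the thin case.

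Let $A_b$ be the set of $x\in\mathcal X$ whose test point has $f\ne b$ with probability less than $\omega$. These sets are disjoint and depend only on $f$.

In the thick case they are also far apart. If $\|\iota(x)-\iota(x')\|\le r$, the two test balls share a ball of radius $r/2$, which is a $2^{-p}$ fraction of each. If $x\in A_b$ and $x'\in A_{b'}$, then $f=b$ on more than half of this ball and $f=b'$ on more than half of it, so $b=b'$. Hence distinct sets $A_b$ are at distance at least $r\sqrt p/4$ in every block.

Call a step of walk $i$ *confined* if both endpoints lie in $A_{b_i}$. Suppose that $\mathcal G$ holds and $\mathrm{err}(f)\le\delta$. Then at most a $\zeta$ fraction of the kept vertices lie outside the set of their own label, and they affect at most $2\zeta n_1(T+1)\le4\zeta n_1T$ steps. Counting the dropped walks as well, at least $(1-5\zeta)n_1T$ steps are confined.

**Step 4: confinement is unlikely.** Fix a set $I$ of step positions with $|I|\ge0.9\,n_1T$. Let $\mathcal E_I$ be the event that $\mathcal G$ holds and every step in $I$ is confined. We claim that
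$$\mathbb P(\mathcal E_I)\le e^{-c_2\kappa|I|} \tag{9}$$
for an absolute constant $c_2>0$ that does not depend on $\zeta$.

Suppose not, and put $\varepsilon=c_2\kappa$. We will construct a tuple with score above $0.6$. Condition on $\mathcal E_I$. The conditional law of the walks and labels has relative entropy at most $\varepsilon|I|$ with respect to the original law. Under the conditional law, choose a uniform step of $I$ and orient it at random. Let $(X,Y)$ be its endpoints and $B$ its label. The pairs $(X,B)$ and $(Y,B)$ have the same law.

Let $\psi(x,y,b)$ be the density of $(X,Y,B)$ with respect to $\mu(dx)P(x,dy)$ and counting measure. Let $\nu(x,b)$ be the corresponding density of $(X,B)$. Both are bounded. We have
$$\mathbb E\ln\frac{\psi(X,Y,B)}{\nu(X,B)}\le\varepsilon. \tag{10}$$
To see this, reveal the labels and then each walk in forward order. By the chain rule, the conditional relative entropies of the steps in $I$ with respect to $P$ sum to at most $\varepsilon|I|$. By reversibility the same holds in backward order. Average over steps and orientations. By convexity, conditioning only on the starting point and the label can only decrease the result, which gives (10).

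Set $g_b=\sqrt{\nu(\cdot,b)}$. Then $g_b$ vanishes outside $A_b$, and $\sum_b\|g_b\|^2=1$. Let $B'$ be uniform in $[q]\setminus\{B\}$, and define
$$W=\frac{Pg_B(X)}{g_B(X)},\qquad W'=\frac{Pg_{B'}(X)}{g_B(X)}.$$

*$W$ is usually not small.* Integrating against $\psi$ gives
$$\mathbb E\,\frac{\nu(X,B)\,g_B(Y)}{\psi(X,Y,B)\,Pg_B(X)}\le1 .$$
Moreover $\mathbb E\ln g_B(Y)=\mathbb E\ln g_B(X)$, and this is finite because $\nu$ is bounded. Jensen's inequality and (10) therefore give $\mathbb E\ln W\ge-\varepsilon$. Since the sets $A_b$ are disjoint,
$$\mathbb EW^2+(q-1)\,\mathbb EW'^2\le\sum_b\|Pg_b\|^2\le1. \tag{11}$$
In particular $\mathbb EW\le1$, so the nonnegative variable $W-1-\ln W$ has mean at most $\varepsilon$. By Markov's inequality,
$$W\ge e^{-1-10\varepsilon}\quad\text{with probability at least }0.9. \tag{12}$$

*$W'$ is small.* From $\mathbb EW^2\ge e^{-2\varepsilon}$ and (11) we get $\mathbb EW'^2\le2\varepsilon$. We also have
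$$\mathbb EW'^2\le\frac1{q-1}\sum_{b'}\big\|\mathbf 1_{\bigcup_{b\ne b'}A_b}\,Pg_{b'}\big\|^2 .$$
In the thin case this is at most $1/(q-1)$, and we have $\log k\ge\kappa/2$ and $p\ge\kappa/6$. In the thick case Davies–Gaffney bounds it by
$$\exp\Big(-\frac{r^2p}{32u}\Big)=\exp\Big(-\frac{\beta r^2p^2}{320\kappa}\Big),$$
and we have $rp\ge\kappa/6$. In both cases, for an absolute $c_1>0$,
$$\mathbb EW'^2\le\min(2\varepsilon,\,4e^{-c_1\kappa})\le\big(8c_2\kappa e^{-c_1\kappa}\big)^{1/2}. \tag{13}$$

*Passing to polynomials.* Write $Pg_b=\pi_b+\eta_b$, where $\pi_b$ is the orthogonal projection onto the low-degree functions. Then $\|\eta_b\|\le e^{-u\beta p}\|g_b\|=e^{-10\kappa}\|g_b\|$. Hence each of $\eta_B(X)/g_B(X)$ and $\eta_{B'}(X)/g_B(X)$ has second moment at most $\sum_b\|\eta_b\|^2\le e^{-20\kappa}$. By (13) and Markov's inequality, with probability at least $0.9$,
$$W'+\frac{|\eta_B(X)|+|\eta_{B'}(X)|}{g_B(X)}\le10\big(8c_2\kappa e^{-c_1\kappa}\big)^{1/4}+20e^{-10\kappa}.$$
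For small enough $c_2$, the right side is less than $e^{-1-10c_2\kappa}$ for every $\kappa\ge1$. Together with (12), this shows that $\pi_B(X)>\pi_{B'}(X)$ with probability at least $0.8$.

Since $|I|\ge0.9\,n_1T$, the score of $\pi$ has conditional mean at least $0.72$. This contradicts $\mathcal E_I\subseteq\mathcal G$ and proves (9).

Now choose $\zeta$ so small that at most $e^{c_2n_1T/2}$ sets $I$ have size at least $(1-5\zeta)n_1T$. Step 3 and a union bound give, for every fixed $f$,
$$\mathbb P\big(\mathcal G\text{ and }\mathrm{err}(f)\le\delta\big)\le e^{-0.4c_2\kappa n_1T}=e^{-\Omega(M^*)}. \tag{14}$$

**Step 5: from algorithms to classifiers.** Take an algorithm with memory $M$ and horizon $n=\lceil L\rceil$. Fix its random string so that it succeeds with probability at least $0.9$ over the instance and the stream. A time in the window $m+1,\dots,m+n$ and a memory state determine a map from the next point to its id. There are at most $2n2^M$ such maps.

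Every core has mass at least $1/(3q)\ge1/(3\sqrt L)$. So all cores appear in the first half of the window with probability $1-o(1)$. Let $\alpha_b$ be the first id given in the window to a point of core $b$.

Call a time in the second half *poor* if the current map has error greater than $\delta$ with respect to the ids $\alpha_b$. The probability that all these times are poor and yet no mistake occurs is at most $(1-\delta)^{\lfloor n/2\rfloor}=o(1)$. Hence, with probability at least $0.8$ over the instance, one of the maps has error at most $\delta$ with respect to some distinct ids $\alpha_1,\dots,\alpha_q$. A sketch as in the theorem has this property by assumption, after its random string is fixed, provided $c$ is small.

Draw $10q^q$ independent uniform maps from ids to $[q]$. For any distinct $\alpha_1,\dots,\alpha_q$, one of them sends every $\alpha_b$ to $b$ with probability at least $1-e^{-10}$. Fix these maps by averaging, and compose them with the maps above. We obtain a fixed family of at most $20nq^q2^M$ classifiers which, with probability at least $0.7$, contains one with $\mathrm{err}\le\delta$. By (14),
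$$0.6\le20\,n\,q^q\,2^M\,e^{-\Omega(M^*)}.$$
Since $\log(nq^q)=o(L)$ and $M^*\ge L$, we conclude that $M=\Omega(M^*)$.

**Step 6: bounded dimension.** If $d<d_0$, then $M^*=O(L)$. Put $n_1=\lfloor c_0L\rfloor$, and take the two segments $[0,2n_1]\times\{\pm2\}$ in the plane. Join each point $(2i,0)$, $1\le i\le n_1$, vertically to one of them, chosen independently and uniformly. This gives two cores at distance at least 2. Define the distribution as in Step 1, with the points $(2i,0)$ as test points and $(0,\pm2)$ in place of $(0,y_b)$.

A classifier with error at most $\delta=1/12$ must label three quarters of the test points correctly. For a fixed classifier this has probability at most $e^{-n_1/8}$. Step 5 now applies with $q=2$ and gives $M=\Omega(L)$. ∎

### 5.2 Proof of Theorem 3.2

The choice of parameters gives
$$80r\le\ell^2\le\tau\le0.1,\qquad 1\le K=O(\kappa),\qquad L\le N=O\big(L\sqrt{d/\kappa}\big).$$
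We allow a fixed number $O(\log^{12}L)$ of rounds, justified below. Let $m$ be their total length.

**The stream.** By the Johnson–Lindenstrauss lemma, (2) holds with probability at least $0.99$. By Chernoff bounds, with probability $1-o(1)$ every round contains more than $w$ core points from each covering ball and at most $w$ outliers. Fix a stream and a map $\Pi$ with these properties. After projection, samples from equal or intersecting balls are within $80r\le\tau$ of each other. Samples from different cores are more than 10 apart.

**Pieces.** Each covering ball meets exactly one core. The balls of a core have a connected intersection graph, because the core is connected. Traverse a spanning tree of this graph, using each edge twice, and cut the sequence of ball centers into runs of at most $\lceil\ell/(40r)\rceil$, with only the last run shorter. After projection each run is a path of length at most $\ell$. Over all cores there are at most $k+80L/\ell$ runs.

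Assign each core point among the first $m$ samples to a run that contains one of its balls. Treat each of the $O(\log^{13}L)$ outliers among these samples as a singleton. This partitions the first $m$ samples into at most $N$ $\ell$-pieces, independently of the sites.

Let $U=\bigcup_QU_Q$. By Lemma 3.1 and Markov's inequality, with probability at least $0.98$,
$$|U|\le100Ne^{17C_1K},\qquad\sum_{Q\text{ not coherent}}|U_Q|\le100N .$$
Given these bounds, the expected number of pairs in $U$ with equal fingerprints is at most $N/2$. With probability at least $0.99$ there are at most $100N$ such pairs.

A site falls within $1/2$ of a given sample with probability at least $L^{-O(p)}$. So with probability $1-o(1)$ every site in $U$ has index at most $L^{O(p)}$, and its name takes $O(\log^2L)$ bits.

**Analysis of *Mark*.** A coherent piece causes at most one insertion. Indeed, once $x$ inserts $h(z(x))$, every later point $y$ of the piece finds the marked site $z(x)$ in $\mathcal N_1(y)$. Any other piece $Q$ causes at most $|U_Q|$ insertions. Hence $|H|\le101N$, and $H$ can be encoded as a subset of $[F]$ in $O(N\log(F/N))=O(NK)$ bits.

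The number of marked sites in $U$ is at most $|H|$ plus the number of colliding pairs, so it is at most $201N$. The groups are independent of these sites. With probability $1-o(1)$, each group therefore contains $O(N/G)$ of them. Every list built by *Freeze* or by a load consists of such sites. It takes $O(N)$ bits, counters included.

**Analysis of *Freeze*.** Let $y$ be a core point among the first $m+n$ samples, and fix a covering ball that contains it. We use (3) to prove three facts.

(a) *The point $y$ reports exactly $S\cap\mathcal N_3(y)$.* Let $z\in\mathcal N_3(y)$ be marked. The round used for its group contains a point $x$ from the ball of $y$, and $z\in\mathcal N_4(x)$. So $z$ was listed, and the table is correct on it.

(b) *The point $y$ reports at least one site.* Take a first-round point $x_0$ from the ball of $y$. After it is processed, $\mathcal N_1(x_0)$ contains a marked site $z$. Then $z\in\mathcal N_2(x)$ for every sample $x$ in that ball. Hence $z\in S\cap\mathcal N_3(y)$.

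(c) *Every $z\in S$ is reported more than $w$ times in every later round.* The count that placed $z$ in $S$ exceeded the number of outliers in that round. So $z\in\mathcal N_2(x)$ for some core point $x$. By (a), every later core point from a ball containing $x$ reports $z$.

By (a), a site outside $S$ is reported only by outliers, and so at most $w$ times per round. Together with (c), this shows that loading group $g$ returns exactly $S_g$.

**Analysis of *Merge*.** Every site of $S$ is within $1.3$ of a core sample. Since samples from different cores are more than 10 apart, this assigns the site to a unique core. For the same reason, adjacent sites belong to the same core, and a core point reports only sites of its own core.

Conversely, sites reported by core points from equal or intersecting balls are within $2.6+\tau<3$ of each other. By (b), (c) and the connectedness of the intersection graphs, the sites of each core form a single nonempty component. So the components of $S$ correspond exactly to the cores.

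The set $S$ and the searches do not depend on the landmarks. A search that reaches size $t$ misses all landmarks with probability at most $(1-1/G)^t\le L^{-3}$. Thus, with probability $1-o(1)$, every search finds a landmark or exhausts its component, and $S$ contains $O(N/G)$ landmarks. There are then $O(N/G+k)$ roots. As $k\le\sqrt L$, the roots and their partition fit in $O(N)$ bits. So does a batch of searches.

A root lies in the component of its site, and the roots of any two adjacent sites are merged. Hence the final classes correspond exactly to the components. By (a) and (b), every core point in the window receives the number of its own core. If $D\le\log L$, then (2) holds on all of $\mathbb R^D$, so this conclusion holds for every future core point.

**Totals.** The roots of one group require $O(t)$ batches, each using at most $tG$ loads. Over all pairs of groups this is $O(t^2G^3)=O(\log^{12}L)$ rounds, which dominates the other steps. Hence $m=O(\Gamma^{-1}\log^{13}L)$.

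With probability $1-o(1)$, the retrieval tables take $O(N\log k+G\log L)$ bits in total. The memory is therefore
$$O(NK+N\log k)=O(N\kappa)=O\big(L\sqrt{d\kappa}\big).$$
The failure probabilities sum to at most $0.04+o(1)<0.1$. ∎
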